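# On simple expectations with one unknown: An undecidability study

Claude

*Autonomous unpublished manuscript*

## Abstract

Public observation logic (POL) describes what agents learn by comparing observations with expectations. Satisfiability in its single-agent word fragment is NP-complete, by a translation into public announcement logic. We show that decidability is lost once a formula contains an unknown subformula. Deciding whether the unknown can be filled in so that the formula becomes valid, the *unification problem*, is $\Sigma^0_1$-complete for this fragment. This holds with one agent, one observation letter, one unknown and no propositional atoms, and the lower bound persists if solutions may use the Kleene star. With two letters and several unknowns, star-free unification is undecidable even without agents. These results determine, for every number of agents and letters, whether unification of atom-free formulas in star-free POL is decidable.

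## 1 Introduction

Epistemic logics are used both to check specifications of multi-agent systems and to complete them. In the first task a formula is given in full. In the second, some condition is left open and has to be found. We study the second task for *public observation logic* ($\mathsf{POL}$) [6], in which every state carries a set of expected observations and is discarded when something unexpected is observed.

**Example 1.** Alice watches a cleaning robot whose battery is running down. The only thing she can observe is that it makes another move, written $a$. A state in which the charge suffices for exactly $\ell$ more moves has the expectation $a^\ell$. Alice's uncertainty is therefore a set of natural numbers. Each move removes $0$ from that set and decreases the other members by one.

Chakraborty, Ghosh, Ghosh and Schwarzentruber [3] proved that satisfiability is NEXPTIME-complete for the multi-agent star-free fragment $\mathsf{POL}^-$. They also proved that it is NP-complete for the single-agent word fragment, by translating that fragment into public announcement logic ($\mathsf{PAL}$). In single-agent $\mathsf{PAL}$ one can also decide whether unknown subformulas can be chosen to make a formula valid (Proposition 11). One might therefore expect the algorithms of [3] to extend to unknowns.

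They do not, even in the setting of Example 1. Figure 1 gives the exact boundary.

| | No letter | One letter | Two or more letters |
|---|---|---|---|
| No agent | decidable | decidable [1] | **$\Sigma^0_1$-complete** (Theorem 7) |
| One or more agents | decidable | **$\Sigma^0_1$-complete** (Theorem 4) | **$\Sigma^0_1$-complete** (Theorem 4) |

*Figure 1: Unification of atom-free formulas, for $\mathsf{POL}^-$ and for its word fragment. The bold entries are new.*

The main proof simulates a counter machine by sets of states. The difficulty is that a formula can say that *some* state leaves a set, but cannot say that *exactly one* does. We use models that return to themselves after a cycle of observations. A solution must repeat its truth values along the cycle, and the pigeonhole principle then turns "at least one at each step" into "exactly one at each step".

*Outline.* Section 2 gives the definitions and Section 3 a small application. Section 4 proves the lower bound for one agent and one letter, and Section 5 the lower bound without agents. Section 6 treats the remaining fragments and $\mathsf{PAL}$. Sections 7 and 8 contain related work and open questions.

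## 2 Background

### 2.1 POL and its fragments

Fix a finite set $Agt$ of agents, a finite alphabet $\Sigma$ and a countable set of atoms. A *model* $\mathcal M=\langle S,\sim,V,Exp\rangle$ has a non-empty, possibly infinite set $S$ of states, an equivalence relation $\sim_i$ for each agent, and a valuation $V$. It assigns to each state $s$ a regular expression $Exp(s)$ with non-empty language. The model has *finite expectations* if all these languages are finite.

A state *survives* a word $w$ if $w$ is a prefix of a word in its language. The model $\mathcal M|_w$ is the restriction of $\mathcal M$ to the states that survive $w$, with each language $L$ replaced by $L\backslash w=\{v: wv\in L\}$. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid[\pi]\varphi,$$
where $\pi$ is a regular expression. The operator $K_i$ quantifies over the $\sim_i$-class of the current state. We have $\mathcal M,s\models[\pi]\varphi$ iff $\mathcal M|_w,s\models\varphi$ for every word $w$ of $\pi$ that $s$ survives. The duals are $\hat K_i$ and $\langle\pi\rangle$.

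In $\mathsf{POL}^-$ the expressions $\pi$ contain no Kleene star. In the *word fragment* they are single words. A $\mathsf{POL}^-$ formula inspects expected words only up to a bounded length. Its validity is therefore the same whether expectations are finite, as in [3], regular, or arbitrary non-empty languages. Validity in $\mathsf{POL}^-$ is decidable [3].

### 2.2 Unification

**Definition 2.** A *pattern* is a formula in which *unknowns* may occur as additional atomic subformulas. It is *atom-free* if it contains no atoms. A *unifier* of a pattern $\varphi$ is a substitution $\sigma$ of formulas for its unknowns such that $\sigma\varphi$ is valid. The *unification problem* for a fragment asks whether a given pattern of that fragment has a unifier in that fragment.

For $\mathsf{POL}^-$ and the word fragment the problem is in $\Sigma^0_1$, since we can enumerate substitutions and test validity. Replacing an atom by $\bot$ preserves validity. Hence a unifiable atom-free pattern has an atom-free unifier.

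### 2.3 Lifetimes

Fix a letter $a$ and an agent, whose operators we write $K$ and $\hat K$. The *lifetime* of a state $s$ is
$$\ell=\sup\{i: s\text{ survives }a^i\}\in\mathbb N\cup\{\infty\}.$$
Its *profile* $D\subseteq\mathbb N$ is the set of finite lifetimes in its equivalence class. Put $D+j=\{i+j:i\in D\}$ and $D-j=\{i-j:i\in D,\ i\ge j\}$. If $\ell\geq1$, observing $a$ turns $(D,\ell)$ into $(D-1,\ell-1)$. The formula
$$\delta_i:=\hat K\langle a^i\rangle[a]\bot$$
says that $i\in D$.

A *window formula* is a Boolean combination of formulas $\delta_i$ and $\langle a^i\rangle\top$. Window formulas belong to the word fragment. They express exactly those properties of $(D,\ell)$ that, for some $k$, depend only on $D\cap[0,k)$ and $\min(\ell,k)$.

For non-empty $D\subseteq\mathbb N$, let $\mathcal M_D$ be the model with state set $D$, all relations universal, all atoms false, and $Exp(\ell)=a^\ell$. It has finite expectations. We identify $D$ with its characteristic word in $\{0,1\}^\omega$.

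**Lemma 3.** Let $\psi$ be a $\mathsf{POL}$ formula and $v\in\{0,1\}^+$. There are $k,p\geq1$ such that, for all $m\ge k$ and all $\xi\in\{0,1\}^\omega$ containing a $1$, the formula $\psi$ holds somewhere in $\mathcal M_{v^m\xi}$ iff it holds somewhere in $\mathcal M_{v^{m+p}\xi}$.

*Proof.* For $s\in D$ and $t\le s$, the statement $\mathcal M_D|_{a^t},s\models\psi$ is expressed by a monadic second-order formula $\psi^*(t,s)$ over $(\mathbb N,<,D)$. Atoms are translated as false, Boolean connectives are kept, and
$$\begin{aligned}
(K_i\chi)^*(t,s)&:=\forall s'\,(s'\in D\wedge s'\ge t\to\chi^*(t,s')),\\
([\pi]\chi)^*(t,s)&:=\forall t'\,(t\le t'\le s\wedge a^{t'-t}\in\mathcal L(\pi)\to\chi^*(t',s)).
\end{aligned}$$
The condition on $t'-t$ is definable because it is ultimately periodic.

By Büchi's theorem [2], every monadic second-order definable set of $\omega$-words is accepted by a Büchi automaton. Take one for $\exists s\,(s\in D\wedge\psi^*(0,s))$. The set of automaton states reachable on $v^m$ is ultimately periodic in $m$, and it determines which words $v^m\xi$ are accepted. ∎

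## 3 An application

In Example 1, suppose that we want a condition $x$ under which a battery warning is due. Whenever the robot cannot move, Alice should know that a warning is due. A warning should be due only if she considers it possible that at most one move remains. These requirements form the pattern
$$([a]\bot\to Kx)\wedge(x\to\hat K[aa]\bot),$$
and $x\mapsto\hat K[a]\bot$ is a unifier.

Now also require that a warning stays due, that is, $x\to[a]x$. Then there is no unifier. In $\mathcal M_{\{0,3\}}$ the first requirement makes $x$ true at state $3$. It remains true after one move, when Alice knows that two moves remain, and this violates the second requirement.

The next section shows that no algorithm settles all design questions of this form.

## 4 Hardness of unification with one agent and one letter

**Theorem 4.** Let $Agt$ and $\Sigma$ be non-empty. From a two-counter machine $A$ one can compute an atom-free word pattern $\Psi$ with one unknown, one agent, one letter and no nested knowledge operators, such that:

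1. if $A$ halts, then $\Psi$ has a unifier in the word fragment;
2. if $A$ does not halt, then every substitution of a $\mathsf{POL}$ formula for the unknown gives a formula that fails in some model with finite expectations.

Hence unification is $\Sigma^0_1$-complete for the word fragment and for $\mathsf{POL}^-$, and $\Sigma^0_1$-hard for $\mathsf{POL}$.

We first construct a pattern $\Phi$ with several unknowns and prove two claims about it. We then merge the unknowns into one.

### 4.1 The reduction

A counter machine starts in a control state $q_0$ with all counters zero. Each control state has one instruction, of one of two kinds:

- $\mathrm{inc}(c,q')$: increase counter $c$ and go to $q'$;
- $\mathrm{test}(c,q',q'')$: if counter $c$ is positive, decrease it and go to $q'$; otherwise go to $q''$.

The machine *halts* if it reaches a designated control state $h$. We give $h$ the instruction $\mathrm{test}(1,h,h)$, so that every run is infinite. Halting is $\Sigma^0_1$-complete for two counters [13].

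We first modify $A$ using two extra counters. After each original instruction, the new machine increases counter 3, moves its content to counter 4, and moves it back. Before entering $h$, it empties all counters. Let $q_t$ be the control state of the new machine after $t$ steps. There are two cases.

- **(H)** If $A$ halts, then for some $T\ge1$ the new machine is in $h$ with empty counters at all times $t\ge T$.
- **(N)** Otherwise, for some $q$ the set $\{t:q_t=q\}$ is not ultimately periodic. Indeed, some original control state is visited infinitely often, and the intervals between visits tend to infinity.

The unknowns of $\Phi$ are $x,e,f$, one $y_c$ for each counter, and one $z_q$ for each control state. The computation runs against the direction of observation: $\hat Kz_q$ gives the current control state, and $\hat K\langle a\rangle z_q$ the preceding one. Counter $c$ is the number of lifetimes at which $y_c$ holds. The machine makes a step when $\delta_0$ holds and restarts when $\delta_0$ fails.

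**Selecting a state.** Call a state *selected* if it satisfies $\rho:=\neg x\wedge\langle a\rangle x$. Put
$$\mathit{Sel}:=K(x\to[a]x)\wedge(\delta_0\to\hat K\rho).$$

**Updating the counters.** An increment adds lifetime $0$ to the counter, and a decrement removes the selected states:
$$\begin{aligned}
\mathit{Keep}_c&:=K(y_c\leftrightarrow\langle a\rangle y_c),\\
\mathit{Inc}_c&:=K(y_c\leftrightarrow[a]y_c),\\
\mathit{Dec}_c&:=K(\rho\to\langle a\rangle y_c)\wedge K\big(y_c\leftrightarrow(\langle a\rangle y_c\wedge\neg\rho)\big).
\end{aligned}$$
If $q$ has the instruction $\mathrm{inc}(c,q')$, let
$$\mathit{Step}_q:=\hat Kz_{q'}\wedge\mathit{Inc}_c\wedge\bigwedge_{d\ne c}\mathit{Keep}_d.$$
If it has the instruction $\mathrm{test}(c,q',q'')$, let
$$\begin{aligned}\mathit{Step}_q:={}&(\hat K\langle a\rangle y_c\to\hat Kz_{q'}\wedge\mathit{Dec}_c)\\&\wedge(\neg\hat K\langle a\rangle y_c\to\hat Kz_{q''}\wedge\mathit{Keep}_c)\wedge\bigwedge_{d\ne c}\mathit{Keep}_d.\end{aligned}$$
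The simulation is described by
$$\begin{aligned}\mathit{Sim}:={}&\bigwedge_{q\ne q'}\neg(\hat Kz_q\wedge\hat Kz_{q'})\wedge\Big(\neg\delta_0\to\hat Kz_{q_0}\wedge\bigwedge_cK\neg y_c\Big)\\&\wedge\bigwedge_q\big(\delta_0\wedge\hat K\langle a\rangle z_q\to\mathit{Step}_q\big).\end{aligned}$$

**Exempting sparse profiles.** A unifier has to work in every model, including those with too few states for the simulation. The unknown $f$ lets it claim an exemption. It must then maintain a bit $\hat Ke$ that flips exactly at restarts:
$$\mathit{Ex}:=\hat K\langle a\rangle f\wedge\big(\delta_0\leftrightarrow(\hat Ke\leftrightarrow\hat K\langle a\rangle e)\big).$$
Finally, let $G:=(\delta_0\vee\delta_1)\wedge(\delta_1\vee\delta_2)$ and
$$\Phi:=G\to\big((\hat Kf\to\mathit{Ex})\wedge(\neg\hat Kf\to\mathit{Sel}\wedge\mathit{Sim})\big).$$

We test $\Phi$ on the following Kripke frames $C_n$, for $n\ge2$. For $m\in\mathbb Z_n=\{0,\dots,n-1\}$ let
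$$D_m=\{\ell\in\mathbb N:\ell\not\equiv m\pmod n\}.$$
The points of $C_n$ are the pairs $(m,\ell)$ with $\ell\in D_m$. Those with first coordinate $m$ form *column* $m$, and $K$ ranges over the current column. A point $(m,\ell)$ has the single $a$-successor $(m-1\bmod n,\ \ell-1)$ if $\ell\ge1$, and none if $\ell=0$.

**Claim 5.** Suppose that a valuation of the unknowns makes $\Phi$ true at every point of $C_n$. Then, for $0\le m<n$, the formula $\hat Kz_q$ holds in column $m$ iff $q=q_m$.

**Claim 6.** In case (H), $\Phi$ has a unifier consisting of window formulas.

### 4.2 Soundness and completeness of the reduction

*Proof of Claim 5.* The guard $G$ holds everywhere, and $\delta_0$ fails exactly in column $0$. The successor map is a bijection from the points of column $m$ with $\ell\ge1$ onto column $m-1$. So, for any unknown $u$, the formula $\hat K\langle a\rangle u$ holds in column $m$ iff $\hat Ku$ holds in column $m-1$.

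**No column is exempt.** If $\hat Kf$ holds in one column, then by $\mathit{Ex}$ it holds in all. The truth value of $\hat Ke$ then changes exactly once around the cycle $\mathbb Z_n$, which is impossible. Thus $\mathit{Sel}$ and $\mathit{Sim}$ hold everywhere.

**Each column $m\ne0$ has exactly one selected point.** Map a selected point $(m,\ell)$ to $\ell-m\in\mathbb Z_n\setminus\{0\}$. We show that this map is injective.

Let the selected points $(m,\ell)$ and $(m',\ell')$ have the same image. If $\ell=\ell'$, they coincide. If $\ell<\ell'$, then $(m,\ell)$ is reached from $(m',\ell')$ by $\ell'-\ell$ successor steps. Since $(m',\ell')$ is selected, $x$ holds after the first step. By $x\to[a]x$ it holds after each further step. So $x$ holds at $(m,\ell)$, which contradicts the selection of that point.

Hence $C_n$ has at most $n-1$ selected points. By $\mathit{Sel}$, each of the $n-1$ columns $m\neq0$ has at least one. Each therefore has exactly one.

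**The simulation is exact.** We show by induction on $m<n$ that $\hat Kz_{q_m}$ holds in column $m$, and that the number of its $y_c$-points is the value of counter $c$ at time $m$. For $m=0$ this is the restart clause of $\mathit{Sim}$.

For $m\ge1$, the induction hypothesis gives $\mathit{Step}_{q_{m-1}}$ in column $m$. There, $\hat K\langle a\rangle y_c$ holds iff counter $c$ is positive at time $m-1$. Compared with column $m-1$, the formula $\mathit{Keep}_c$ preserves the number of $y_c$-points, $\mathit{Inc}_c$ adds the one point $(m,0)$, and $\mathit{Dec}_c$ removes the one selected point. This completes the induction.

The first conjunct of $\mathit{Sim}$ excludes all other control states. ∎

*Proof of Claim 6.* Step $t\ge1$ of the run leads from time $t-1$ to time $t$. Call it an *increment* or a *decrement* if it increases or decreases a counter. All such steps satisfy $t\le T$.

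Define sets $I_c(t)\subseteq[1,t]$ as follows, starting from $I_c(0)=\emptyset$. An increment $t$ of counter $c$ adds $t$ to the set. A decrement $t$ of counter $c$ removes its least element, which we call $\mu(t)$. Other steps leave the set unchanged. Then $|I_c(t)|$ is the value of counter $c$ at time $t$. The map $\mu$ is an injection from decrements to increments, and $\mu(t)<t$.

**Clocks.** For $D\subseteq\mathbb N$ and $i\in\mathbb N$ put
$$\mathrm{cl}_D(i)=\min\big(\{t\geq 0:i+t\notin D\}\cup\{T+1\}\big).$$
If $t=\mathrm{cl}_D(i)$ is a decrement, we say that $i$ *consumes* the larger number $i+t-\mu(t)$. The consumed number has clock $\mu(t)\geq1$, and both numbers lie in $D$. We need two facts.

- A number has at most one consumer. Its clock $\mu(t)$ determines $t$, and hence $i$.
- A consumer is never consumed. Its clock is a decrement, whereas the clock of a consumed number is an increment.

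Let $U(D)$ be the set of unconsumed elements of $D$. Let $X(D)$ consist of the $T$ least elements of $U(D)\cap[0,4T)$, or of all of them if there are fewer. Call $i$ a *hole* of $D$ if neither $i$ nor $i+1$ belongs to $D$.

**The unifier.** At a state with profile $D$ and lifetime $\ell$, let $t=\mathrm{cl}_D(0)$. We interpret the unknowns as follows.

| Unknown | Holds iff |
|---|---|
| $f$ | $D$ has a hole below $4T$ |
| $e$ | $D$ has a hole below $4T$, and an odd number of non-members of $D$ precede its least hole |
| $x$ | $\ell\in X(D)$ |
| $y_c$ | $\ell$ is finite and $t-\ell\in I_c(t)$ |
| $z_q$ | $q=q_t$ |

These conditions depend only on $D\cap[0,5T]$ and $\min(\ell,5T+1)$. They therefore define a substitution $\sigma$ of window formulas.

We check $\sigma\Phi$ at an arbitrary state that satisfies $G$. By $G$, some state in its class survives $a$. So, for $u\in\{e,f,z_q\}$, the formula $\hat K\langle a\rangle u$ gives the value of $u$ at the profile $D-1$.

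**The formula $\mathit{Ex}$.** Suppose that $f$ holds, and let $i$ be the least hole of $D$. By $G$ we have $i\ge2$, so $i-1$ is the least hole of $D-1$. The parities defining $e$ at $D$ and at $D-1$ agree iff $0\in D$. This proves $\mathit{Ex}$. From now on assume that $D$ has no hole below $4T$.

**The formula $\mathit{Sel}$.** Each of $D$ and $D-1$ has at least $2T$ elements in $[0,4T)$. At least half of these are unconsumed, because distinct consumed numbers have distinct, smaller, unconsumed consumers. Thus $X(D)$ and $X(D-1)$ are the $T$ least elements of $U(D)$ and $U(D-1)$, respectively. Write $X'=X(D-1)+1$. This is the set of lifetimes at which $\langle a\rangle x$ holds.

We have $\mathrm{cl}_{D-1}(i)=\mathrm{cl}_D(i+1)$. So $U(D)$ is obtained from $U(D-1)+1$ by adding $0$ if $0\in D$, and by removing the number consumed by $0$ if there is one. There are three cases.

- If $0\notin D$, then $X(D)=X'$.
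- If $0\in D$ and $t$ is not a decrement, then $X(D)=(X'\cup\{0\})\setminus\{\max X'\}$.
- If $t$ is a decrement, then $0$ consumes $\ell_0=t-\mu(t)$. As $\ell_0$ has no other consumer, $\ell_0-1\in U(D-1)$. As $\ell_0-1<T$, it follows that $\ell_0\in X'$. Hence $X(D)=(X'\cup\{0\})\setminus\{\ell_0\}$.

In each case $X(D)\subseteq X'\cup\{0\}$, which gives $K(x\to[a]x)$. If $0\in D$, exactly one lifetime in $D$ is selected. This proves $\mathit{Sel}$. At a decrement, the selected lifetime is $t-\mu(t)$.

**The formula $\mathit{Sim}$.** Exactly one $z_q$ holds. If $t=0$, then $\delta_0$ fails and the restart clause holds. If $t=T+1$, then $\mathrm{cl}_{D-1}(0)\ge T$. Both profiles then carry the control state $h$ and empty counters, so $\mathit{Step}_h$ holds.

Let $1\le t\le T$. Then $\mathrm{cl}_{D-1}(0)=t-1$, so we must check $\mathit{Step}_{q_{t-1}}$. At a finite lifetime $\ell$,
$$y_c\text{ holds iff }t-\ell\in I_c(t),\qquad\langle a\rangle y_c\text{ holds iff }t-\ell\in I_c(t-1).$$
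At an infinite lifetime both fail. Since $[0,t)\subseteq D$, the formula $\hat K\langle a\rangle y_c$ holds iff $I_c(t-1)\ne\emptyset$. So a test takes the same branch as the machine.

An increment of $c$ adds $t$ to $I_c$, which corresponds to lifetime $0$ and gives $\mathit{Inc}_c$. A decrement of $c$ removes $\mu(t)$, which corresponds to the selected lifetime and gives $\mathit{Dec}_c$. Every unchanged counter $c$ satisfies $\mathit{Keep}_c$. Thus $\sigma\Phi$ is valid. ∎

### 4.3 One unknown suffices

*Proof of Theorem 4.* List the unknowns of $\Phi$ as $u_0,\dots,u_{r-1}$. We store their values in a single unknown $u$, at $r$ consecutive moments. Write $\chi^{(r)}$ for the result of replacing $a$ by $a^r$ in $\chi$. Let $\mathit{Al}$ be a Boolean combination of the $\delta_i$ saying that each of $D$ and $D-r$ has a least element, and that this element is $r-1$ or $2r-1$. Define
$$\Psi:=\mathit{Al}\to\Phi^{(r)}\big[u_j:=\langle a^j\rangle u\big]_{j<r}.$$
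This pattern has the stated syntactic form.

**Part 1.** Take $\sigma$ from Claim 6. The formula $(\sigma\Phi)^{(r)}$ is valid, because evaluating it amounts to evaluating $\sigma\Phi$ after replacing each lifetime $\ell$ by $\lfloor\ell/r\rfloor$. Each $\psi_j:=\sigma(u_j)^{(r)}$ is equivalent to a window formula. Hence some window formula $\theta$ expresses the following property of $(D,\ell)$:

> $D$ has a least element below $2r$, and $(D+j,\ell+j)$ satisfies $\psi_j$ for the unique $j\in[0,r)$ with $\min D+j\equiv-1\pmod r$.

In a class with $\min D\in\{r-1,2r-1\}$, every state survives $a^j$ for each $j<r$, and $(D-j)+j=D$. So $\langle a^j\rangle\theta$ and $\psi_j$ agree throughout such a class.

In $\Phi$, each occurrence of an unknown lies under at most one observation modality, which is $[a]$ or $\langle a\rangle$. In $\Phi^{(r)}$, unknowns are therefore evaluated only at the profiles $D$ and $D-r$. Under $\mathit{Al}$, the consequent of $\Psi[u:=\theta]$ thus agrees with $(\sigma\Phi)^{(r)}$. So $u\mapsto\theta$ is a unifier.

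**Part 2.** Let $\theta$ be a $\mathsf{POL}$ formula such that $\Psi[u:=\theta]$ holds in all models with finite expectations. For $n\ge2$ and $m\in\mathbb Z_n$, put
$$S_m=\{r\ell+r-1:\ell\in D_m\}.$$
The guard $\mathit{Al}$ holds in $\mathcal M_{S_m}$. Observing $a^r$ turns this model into a copy of $\mathcal M_{S_{m-1}}$, and sends the state indexed by $\ell\ge1$ to the state indexed by $\ell-1$.

Make $u_j$ true at the point $(m,\ell)$ of $C_n$ iff
$$\mathcal M_{S_m},\,r\ell+r-1\models\langle a^j\rangle\theta.$$
By induction on subformulas, $\Phi$ is then true throughout $C_n$. Fix a control state $q$, and let $u_j$ be $z_q$. By Claim 5, $\langle a^j\rangle\theta$ holds somewhere in $\mathcal M_{S_m}$ iff $q_m=q$.

The characteristic word of $S_m$ is $v^m\xi_n$, where $v=0^{r-1}1$ and $\xi_n=(0^rv^{n-1})^\omega$. Apply Lemma 3 to $\langle a^j\rangle\theta$ and $v$. The resulting $k$ and $p$ do not depend on $n$. Given $m\ge k$, choose $n>m+p$. We obtain $q_m=q$ iff $q_{m+p}=q$.

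Thus $\{t:q_t=q\}$ is ultimately periodic for every $q$. This excludes case (N), so $A$ halts. ∎

## 5 Hardness of unification without agents

A second letter can take the place of the agent, by a different argument.

**Theorem 7.** If $Agt=\emptyset$ and $|\Sigma|\ge2$, then unification of atom-free patterns is $\Sigma^0_1$-complete for the word fragment and for $\mathsf{POL}^-$.

A *tree* is a non-empty prefix-closed set $Y\subseteq\Sigma^*$. Without agents and atoms, truth at a state depends only on the tree of words that the state survives. By Section 2.1, a valid star-free formula holds at all trees.

Write $Y\equiv_kY'$ if the two trees contain the same words of length at most $k$. A map on trees is *local* if it is invariant under some $\equiv_k$. Star-free formulas define local properties, and every local property is defined by a Boolean combination of formulas $\langle w\rangle\top$.

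The following lemma is the colour reduction of Cole and Vishkin [4], applied to trees.

**Lemma 8.** For every word $w$ and local map $\lambda$ there is a local map $\kappa$ into $\{0,1\}^3$ such that, whenever $w\in Y$ and $\kappa(Y)=\kappa(Y\backslash w)$, we have $\lambda(Y)=\lambda(Y\backslash w)$.

*Proof.* A local map has finitely many values. Encode those of $\lambda$ in $\{0,1\}^n$. If $n\le3$, we are done.

Otherwise put $\lambda'(Y)=(i,\lambda(Y)_i)$, where $i$ is the first coordinate at which $\lambda(Y)$ and $\lambda(Y\backslash w)$ differ. Take $i=1$ if $w\notin Y$ or if there is no such coordinate. The map $\lambda'$ is local. If $\lambda(Y)\ne\lambda(Y\backslash w)$, then $\lambda'(Y)$ and $\lambda'(Y\backslash w)$ have either different indices, or the same index and different bits. Since $\lambda'$ has at most $2n\le2^{n-1}$ values, induction on $n$ applies. ∎

*Proof of Theorem 7.* Call a tiling $\tau$ of $\mathbb N^2$ *eventually constant* if, for some $k\ge1$,
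$$\tau(i,j)=\tau(\min(i,k),\min(j,k))\quad\text{for all }i,j.\tag{1}$$
Given finitely many tiles, matching relations $\mathit{Hor}$ and $\mathit{Ver}$, and a tile $t_0$, it is $\Sigma^0_1$-hard to decide whether there is an eventually constant tiling with $t_0$ at the origin. To see this, use the standard tile set that forces the rows to list the configurations of a Turing machine started on the blank tape (see [7]). Let halting configurations repeat, and let every other step flip a bit in the control state. The tiling is then eventually constant iff the machine halts.

**The pattern.** For distinct letters $a,b$, put $\alpha=aa$, $\beta=ab$ and $\gamma=b$. These words form a prefix code. They stand for the moves $(-1,0)$, $(0,-1)$ and $(1,1)$. We use two triples $\bar x,\bar y$ of unknowns, an unknown $g$, and an unknown $z_t$ for each tile. Let
$$\begin{aligned}
\mathit{Loop}(w,\bar x):={}&\langle w\rangle\top\wedge\bigwedge_{i=1}^3(x_i\leftrightarrow\langle w\rangle x_i),\\
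\mathit{Sq}:={}&\big(\langle\alpha\beta\rangle\top\leftrightarrow(\langle\alpha\rangle\top\wedge\langle\beta\rangle\top)\big)\wedge(\langle\beta\alpha\rangle\top\leftrightarrow\langle\alpha\beta\rangle\top)\\
&\wedge\big(\langle\alpha\beta\rangle\top\to\mathit{Loop}(\alpha\beta\gamma,\bar x)\wedge\langle\alpha\beta\rangle\mathit{Loop}(\gamma\beta\alpha,\bar y)\big).
\end{aligned}$$
Let $\mathit{Tile}$ say that exactly one $z_t$ holds, that $[\alpha]\bot\wedge[\beta]\bot\to z_{t_0}$, and that for every tile $t$,
$$z_t\to\Big([\alpha]\bigvee_{(t',t)\in\mathit{Hor}}z_{t'}\Big)\wedge\Big([\beta]\bigvee_{(t',t)\in\mathit{Ver}}z_{t'}\Big).$$
The pattern is
$$\Xi:=(\mathit{Sq}\wedge[\alpha]g\wedge[\beta]g\to g)\wedge(g\to\mathit{Tile}).$$

**From a unifier to a tiling.** Take an atom-free, star-free unifier. Let $Y_{ij}$ be the prefix closure of the set of codes of finite walks from $(i,j)$ that stay in $\mathbb N^2$. The code of a move belongs to $Y_{ij}$ iff the move stays in $\mathbb N^2$. In that case, the residual is the tree of the new position.

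Both $\alpha\beta\gamma$ and $\gamma\beta\alpha$ return to their starting position. So $\mathit{Sq}$ holds at every $Y_{ij}$, whatever is substituted for $\bar x$ and $\bar y$. By induction on $i+j$, $g$ holds at every $Y_{ij}$. The $z_t$ therefore define a tiling with $t_0$ at the origin. It is eventually constant, because the substituted formulas are local and $Y_{ij}\equiv_kY_{\min(i,k),\min(j,k)}$.

**From a tiling to a unifier.** Let $\tau$ satisfy (1) and have $t_0$ at the origin. Put
$$\mathrm{col}(Y)=\max\{i\le k:\alpha^i\in Y\},\qquad\mathrm{row}(Y)=\max\{j\le k:\beta^j\in Y\}.$$
Let $z_t$ express that $\tau(\mathrm{col}(Y),\mathrm{row}(Y))=t$. Let $\lambda(Y)$ be the $\equiv_{2k+4}$-class of $Y$. Interpret $\bar x$ and $\bar y$ by the maps that Lemma 8 gives for $\lambda$ and the words $\alpha\beta\gamma$ and $\gamma\beta\alpha$, respectively. With these substitutions made in $\mathit{Sq}$, replace $g$ by
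$$\bigwedge_{i\le k}([\alpha^i]\mathit{Sq}\wedge[\beta^i]\mathit{Sq}).$$
All of these can be written as word formulas, and the first conjunct of $\Xi$ becomes valid.

If $\mathit{Sq}$ holds at $Y$ and $\alpha,\beta\in Y$, the two loop conditions give
$$Y\backslash\beta\alpha\ \equiv_{2k}\ Y\backslash\alpha\beta\gamma\beta\alpha\ \equiv_{2k}\ Y\backslash\alpha\beta.\tag{2}$$
We show the following by induction on $j\le k$: if $\alpha\in Y$ and $[\beta^i]\mathit{Sq}$ holds at $Y$ for all $i<j$, then $\alpha\beta^j\in Y$ iff $\beta^j\in Y$.

The case $j=0$ is immediate. Let $j\geq1$. If $\beta\notin Y$, then $\alpha\beta\notin Y$ and both sides fail. Otherwise (2) shows that $\alpha\beta^j\in Y$ iff $\beta\alpha\beta^{j-1}\in Y$. By the induction hypothesis at $Y\backslash\beta$, this holds iff $\beta^j\in Y$.

Now suppose that $g$ holds at $Y$ and $\alpha\in Y$. We have just shown that $\mathrm{row}(Y\backslash\alpha)=\mathrm{row}(Y)$. Also $\mathrm{col}(Y)=\min(k,\mathrm{col}(Y\backslash\alpha)+1)$. By (1), the horizontal clause of $\mathit{Tile}$ holds. The vertical clause follows symmetrically from (2), and the remaining clauses hold by definition. So the substitution is a unifier. ∎

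## 6 Decidability results for fragments

### 6.1 The classification

**Theorem 9.** For $\mathsf{POL}^-$ and for its word fragment, unification of atom-free patterns is $\Sigma^0_1$-complete if $\Sigma\ne\emptyset$ and $|\Sigma|+|Agt|\ge2$. It is decidable otherwise.

*Proof.* The first statement follows from Theorems 4 and 7. For the second, it suffices to consider atom-free unifiers.

If $\Sigma=\emptyset$, every atom-free formula is equivalent to $\top$ or $\bot$, so finitely many substitutions have to be tried.

Let $Agt=\emptyset$ and $\Sigma=\{a\}$. Expand all observation modalities in terms of $[a]$. Atom-free formulas then become the variable-free formulas of $\mathsf{Alt}_1$, the modal logic of one partial function, and have the same validities. The problem is thus unification without parameters in $\mathsf{Alt}_1$, which is decidable by Balbiani and Tinchev [1]. ∎

A rule $\varphi/\psi$ between patterns is *admissible* if every unifier of $\varphi$ is a unifier of $\psi$.

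**Corollary 10.** In the undecidable cases of Theorem 9, admissibility is $\Pi^0_1$-complete, and no computable function of a unifiable pattern bounds the size of its smallest unifier.

*Proof.* Non-admissibility is witnessed by a substitution and two validity tests. The rule $\varphi/\bot$ is admissible iff $\varphi$ has no unifier. A computable size bound would decide unification of atom-free patterns by exhaustive search. ∎

### 6.2 Public announcement logic

The following elementary observation provides the contrast with $\mathsf{PAL}$.

**Proposition 11.** Unification is decidable for single-agent $\mathsf{PAL}$, even for patterns with atoms.

*Proof.* Let $Q$ be the set of atoms in the pattern. All other atoms in a unifier can be replaced by $\bot$. Every $\mathsf{PAL}$ formula over $Q$ is equivalent to an announcement-free formula over $Q$ [15]. With one agent, its truth depends only on the current $Q$-valuation and the set of $Q$-valuations in the current class. So there is a computable finite list of such formulas up to equivalence. Replacement of equivalents preserves validity, and it suffices to try all substitutions from this list. ∎

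By Theorem 4, no computable map from single-agent word patterns to single-agent $\mathsf{PAL}$ patterns both preserves and reflects unifiability. In particular, the translation in [3] cannot be extended in this way.

## 7 Related work

Satisfiability is studied for $\mathsf{POL}^-$ in [3] and for full $\mathsf{POL}$ in [8]. Our proofs do not use the results of [8]. Holliday, Hoshi and Icard [11] prove that it is decidable whether *all* substitution instances of a $\mathsf{PAL}$ formula are valid. Unification asks whether *some* instance is valid.

The closest lower bounds are due to Wolter and Zakharyaschev [16] and to Pawlowski [14]. The former prove undecidability of unification for modal logics with a universal modality or nominals. We follow their plan of building a unifier from a finite computation, with special treatment of models in which the simulation is defective. Pawlowski recently proved undecidability for the basic modal logic $\mathsf K$, using a word problem and frames in which one world sees every element of a monoid. Those logics have branching modalities and PSPACE-hard satisfiability problems. Theorems 4 and 7 concern fragments with satisfiability in NP, built from deterministic modalities and at most one equivalence relation.

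Treating unifiers for one deterministic modality as functions of a finite window is close to the de Bruijn graph approach of van Gool and Marti [9]. Counters are represented by sets of individuals in the work of Degtyarev, Fisher and Lisitsa [5] and of Hampson and Kurucz [10]. Their languages isolate an individual by equality or counting, which $\mathsf{POL}$ lacks. The pigeonhole argument in Claim 5 takes over that role. It is related to the use of a non-increasing budget to rule out losses in Mayr's lossy counter machines [12].

## 8 Perspectives

Theorem 4 allows the Kleene star in solutions and needs only one unknown. We have proved neither strengthening for Theorem 7. Its proof uses locality to make the tiling eventually constant, so the star would require a further argument.

On the positive side, unification in $\mathsf{POL}^-$ is decidable when a bound on the size of the solution is part of the input. It would be useful to find syntactic conditions on patterns that imply such a bound. By Theorem 4, limiting the input to one agent, one letter, one unknown and unnested knowledge is not enough.
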